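# A Square Law Comparing Arbitrary and Simple Contingent Schedules in the Linear Free-Responding Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare arbitrary history-dependent schedules of reinforcement with simple contingent schedules in Norman's linear model. The organism starts at operant level. Non-reinforcement draws it back toward that level and has the smallest learning rate, and the effects of reinforcement are absolutely continuous with respect to the operant distribution. Suppose there is one kind of reinforcer, and that some schedule, at any learning rates, removes a fraction $D$ of an untrained organism's cost. Then simple contingent schedules, in the steady state of the same organism slowed down, remove any fraction less than $D^2$. Moreover, one such steady state is at most twice the given response distribution on every set, and uses no more reinforcement per response. The exponent 2 and the factor 2 are best possible. The square law extends, with an explicit constant, to several reinforcers.

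## INTRODUCTION

A schedule of reinforcement is a rule that decides which of an animal's responses are rewarded. The rule may consult a clock, a counter, or the whole record of the experiment. One small family of rules consults only the interresponse time (IRT) just completed. Norman (1964, 1966) singled out these *simple contingent* schedules and built a linear learning model to predict the behavior they generate.

An old thesis in the study of operant behavior holds that other schedules act mainly through the IRTs they happen to reinforce (Anger, 1956; Morse, 1966). If so, simple contingent schedules should be able to produce roughly whatever any schedule can. Trainers, on the other hand, rely on contingencies that change with the animal's progress (Platt, 1973). We will determine how much such freedom can be worth in Norman's model, and in a class of linear models containing it.

If reinforcement and non-reinforcement had the same learning rate, the question would be routine. The mean response distribution would obey a closed linear equation, and the averaging argument of Markov decision theory (Manne, 1960) would replace any policy by a stationary one. But Norman's estimates of the ratio of the two rates are all below $10^{-3}$. With unequal rates the equation acquires a covariance term, which he treated as an error and proposed to neglect. A history-dependent schedule can manipulate this term deliberately.

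Under the assumptions of Chapter I we obtain the following. With one reinforcer, an improvement $D$ achieved by any schedule is matched by an improvement arbitrarily close to $D^2$ in the slow-learning steady state of a simple contingent schedule (Theorems 1 and 2). One such steady state is within a factor of two for all costs at once (Theorem 3). These bounds do not depend on the learning rates, the generalization kernel, or the length of training. Theorem 4 shows that the exponent and the factor are sharp over the class of models considered.

I know of no earlier bounds of this kind. The closest work concerns two other problems. Achdou, Laurière, and Lions (2021) study the control of conditioned diffusions, where a similar normalization appears. They leave open whether long-run optimal control is stationary, and we do not settle that question. Zhang, Ma, Singla, and Zhu (2020) find that adaptive manipulation of rewards can teach a Q-learner exponentially faster than a fixed manipulation. Their result concerns the time needed to establish behavior, while ours concerns the level that can be maintained.

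## CHAPTER I

### Assumptions of the Model; Schedules and Sessions

For a measure $\mu$, a function $g$, and a kernel $K$, we write $\mu(g)$ for the integral, $|\mu|$ for the total mass, and $g\mu$, $\mu K$, $Kg$ for the usual products.

The $n$th IRT $t_n$ is followed by an outcome $k_n\in\{0,1,\dots,r\}$, where $0$ is non-reinforcement. Let $\mathcal F_n$ record everything known after this outcome, including any randomization by the experimenter. Given $\mathcal F_{n-1}$, the IRT $t_n$ has distribution $\mu_n$, and

$$\mu_{n+1}=(1-\theta_{k_n})\mu_n+\theta_{k_n}K_{k_n}(t_n,\cdot),$$

where the $K_i$ are probability kernels on $[0,\infty)$. We assume throughout:

* **(A1)** $K_0(t,\cdot)=F_0$ for all $t$, and $0<\theta_0<\theta_i<1$ for $i\ge1$.
* **(A2)** Every $K_i(t,\cdot)$ is absolutely continuous with respect to $F_0$.
* **(A3)** $\mu_1=F_0$.

Thus training begins at the operant level $F_0$. Norman's model is the case $r=1$, $K_1=(1-\alpha)F_1+\alpha L$. It satisfies (A2) when $F_0$ is exponential and $F_1$ and $L$ have densities.¹

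It is convenient to use the odds $\varepsilon_i=\theta_i/(1-\theta_i)$, for which

$$(1+\varepsilon_{k_n})\mu_{n+1}=\mu_n+\varepsilon_{k_n}K_{k_n}(t_n,\cdot).\tag{1}$$

The organism *slowed by the factor* $\lambda\in(0,1]$ has odds $\lambda\varepsilon_i$ and the same kernels. Let $\varepsilon_-$ and $\varepsilon_+$ be the least and greatest of $\varepsilon_1,\dots,\varepsilon_r$, and put

$$\gamma=\frac{1-\varepsilon_0/\varepsilon_-}{1-\varepsilon_0/\varepsilon_+}\in(0,1].$$

For a single reinforcer, $\gamma=1$.

A *schedule* is any way of choosing the $k_n$ consistent with the above. It is *simple contingent* if $P(k_n=i\mid\mathcal F_{n-1},t_n)=u_i(t_n)$ for fixed Borel functions $u_0,\dots,u_r$.

A *session* ends at a bounded stopping time $\tau\geq1$. Its averages and its pooled IRT distribution are

$$\langle X_n\rangle=\frac1{E\tau}\,E\sum_{n\le\tau}X_n,\qquad I=\langle\delta_{t_n}\rangle=\langle\mu_n\rangle.$$

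We write $I_N$ when $\tau=N$.

A *cost* is a Borel function $\varphi\ge0$ with $0<F_0(\varphi)<\infty$ such that each $K_i\varphi$ is bounded on bounded sets. Examples are the IRT itself, under mild moment conditions, and the indicator of an incorrect response. The *improvement* shown by a distribution $\mu$ is

$$\Delta(\mu)=1-\mu(\varphi)/F_0(\varphi).$$

## CHAPTER II

### The Steady States of Simple Contingent Schedules

Consider the following equation for a probability measure $J$:

$$\bar\varepsilon J=\sum_{i=0}^r\varepsilon_i\,(u_iJ)K_i,\qquad \bar\varepsilon=\sum_{i=0}^r\varepsilon_iJ(u_i).\tag{2}$$

For $r=1$ this is equation (13) of Norman (1964), with the error term deleted and odds in place of rates. Slowing the organism leaves its solutions unchanged.

For an arbitrary schedule $u$, a solution of (2) need not describe actual behavior. We therefore restrict the schedules. Let $C_M$ be the set of $t\le M$ such that

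$$\big|(K_i(t,\cdot)-MF_0)^+\big|\le\varepsilon_0/(2\varepsilon_+)\qquad(1\le i\le r).$$

By (A2), $C_M\uparrow[0,\infty)$ as $M\to\infty$. Call $u$ *regular* if $\inf u_0>0$ and $u_0=1$ outside some $C_M$. Let $\mathcal S$ be the set of all probability solutions of (2) for regular schedules. Taking $u_0\equiv1$ shows that $F_0\in\mathcal S$.

The first theorem shows that every member of $\mathcal S$ is a true steady state of slow learning. It is an averaging result in the tradition of Norman (1972).²

**Theorem 1.** *Let $J$ solve (2) for a regular schedule $u$, and apply $u$ to the organism slowed by $\lambda$. As $\lambda\to0$, for every bounded $g$ and every cost $\varphi$,*

$$\limsup_nE|\mu_n(g)-J(g)|^2=O(\lambda),\qquad\limsup_n|E\varphi(t_n)-J(\varphi)|=O(\sqrt\lambda).$$

*The constants may depend on the model, on $u$, and on $g$ or $\varphi$.*

**Proof.** Define the kernels

$$Q=\bar\varepsilon^{-1}\sum_{i\ge1}\varepsilon_iu_iK_i,\qquad\Lambda(t,\cdot)=Q(t,\cdot)+(\varepsilon_0/\bar\varepsilon)u_0(t)F_0.$$

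Equation (2) says that $J=J\Lambda=bF_0+JQ$, where $b=\varepsilon_0J(u_0)/\bar\varepsilon>0$. Iteration shows that $g_n=\sum_{j\le n}Q^j1$ satisfies $F_0(g_n)\le1/b$. By regularity and $\bar\varepsilon\ge\varepsilon_0$,

$$g_{n+1}=1+Qg_n\le1+\frac{\varepsilon_+M}{\varepsilon_0b}+\frac12\sup g_n.$$

Hence $\sum_jQ^j1$ is bounded, and it follows that $J=b\sum_jF_0Q^j$.

The function $h=\sum_jQ^ju_0$ is bounded above and bounded away from zero. Since $F_0(h)=J(u_0)/b=\bar\varepsilon/\varepsilon_0$, we have $\Lambda h=Qh+u_0=h$. Thus $P\psi=\Lambda(h\psi)/h$ defines a Markov kernel with invariant law $\pi=hJ/J(h)$. Moreover

$$P(t,\cdot)\ge\delta\,hF_0/F_0(h),\qquad\delta=\inf u_0/\sup h.$$

For $\lambda\bar\varepsilon\le1$ put $P_\lambda=(1-\lambda\bar\varepsilon)\,\mathrm{Id}+\lambda\bar\varepsilon P$. The last inequality gives

$$\|P_\lambda^j\psi\|_\infty\le2(1-\lambda\bar\varepsilon\delta)^j\|\psi\|_\infty\quad\text{if }\pi(\psi)=0.\tag{3}$$

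Let $\eta_n(\psi)=\mu_n(h\psi)/\mu_n(h)$. By (1), with $k=k_n$,

$$\eta_{n+1}(\psi)-\eta_n(\psi)=\lambda\varepsilon_k\,\frac{K_k(h\psi)(t_n)-\eta_n(\psi)K_kh(t_n)}{\mu_n(h)+\lambda\varepsilon_kK_kh(t_n)}.$$

Also $E[\varepsilon_kK_kg(t_n)\mid\mathcal F_{n-1}]=\bar\varepsilon\mu_n(\Lambda g)$. Therefore $\eta_{n+1}(\psi)-\eta_n(P_\lambda\psi)$ is $O(\lambda)\|\psi\|_\infty$, and its conditional mean is $O(\lambda^2)\|\psi\|_\infty$.

Take $\psi=(g-J(g))/h$, so that $\pi(\psi)=0$, and write

$$\eta_n(\psi)=\eta_1(P_\lambda^{n-1}\psi)+\sum_{j=1}^{n-1}\big[\eta_{j+1}(P_\lambda^{n-1-j}\psi)-\eta_j(P_\lambda^{n-j}\psi)\big].$$

By (3), the first term tends to zero and the conditional means of the summands total $O(\lambda)$. What remains is a sum of martingale differences with variance $O(\lambda)$. Since $\mu_n(g)-J(g)=\mu_n(h)\eta_n(\psi)$, the first assertion follows.

For a cost $\varphi$, regularity makes $\Lambda\varphi$ and $\mu_n(\varphi)$ bounded. Hence

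$$E[\mu_{n+1}(\varphi)-\mu_n(\varphi)]=\lambda\bar\varepsilon\,E[\mu_n(\Lambda\varphi)-\mu_n(\Lambda1)\mu_n(\varphi)]+O(\lambda^2).$$

Apply the first assertion to $\Lambda\varphi$ and $\Lambda1$, using $J\Lambda=J$. For large $n$ the right side is $\lambda\bar\varepsilon[J(\varphi)-E\mu_n(\varphi)+O(\sqrt\lambda)]$. This gives the second assertion. Q.E.D.

## CHAPTER III

### Decomposition of a Session

Fix an arbitrary schedule and a session with $\tau\le N$. We will split $I$ into two parts. The first can be reproduced by a fixed rule. In the second, reinforcement accounts for only a limited share.

A *weighting* consists of an $\mathcal F_0$-measurable variable $w_1$ and $\mathcal F_n$-measurable variables $v_n$, all bounded and nonnegative, with $v_n=0$ for $n\ge\tau$. Put

$$w_{n+1}=(1+\varepsilon_{k_n})v_n,\qquad d_n=w_n-E[v_n\mid\mathcal F_{n-1}].$$

Multiply (1) by $v_n$, sum over $n$, and take expectations. We obtain

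$$W:=\langle d_n\mu_n\rangle=BF_0+\sum_{i\ge1}\varepsilon_iR_iK_i,\tag{4}$$

where

$$B=\frac{Ew_1}{E\tau}+\varepsilon_0\langle v_n1_{k_n=0}\rangle,\qquad R_i=\langle v_n1_{k_n=i}\,\delta_{t_n}\rangle.$$

The part of $W$ contributed by reinforcement has mass $x=\sum_{i\ge1}\varepsilon_i|R_i|$, so $|W|=B+x$.

One weighting recovers $I$ itself. Starting from $H_{N+1}=0$, define backward in time

$$V_n=\frac{H_{n+1}}{1+\varepsilon_{k_n}},\qquad H_n=1_{n\le\tau}+E[V_n\mid\mathcal F_{n-1}].$$

The choice $w_1=H_1$, $v_n=V_n$ gives $d_n=1_{n\le\tau}$ and $W=I$. We mark its quantities with a star. Then $B^*>0$ and $B^*+x^*=1$.

For $0<q<1$ define $s$ by

$$\frac1s=\frac{1-q}{\varepsilon_0}+\frac q{\varepsilon_-}.\tag{5}$$

Call a weighting *$q$-sustainable* if $sv_n\le d_n$ for all $n$. The following lemma is the main step. It is a stochastic relative of the rising sun decomposition of Riesz (1932).

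**Lemma 1.** *For each $q\in(0,1)$ there is a $q$-sustainable weighting with $w_1=H_1$ and $v_n\le V_n$ such that*

$$x^*-x\le q\,(1-|W|).\tag{6}$$

**Proof.** Put $w_1=H_1$, and suppose inductively that $0<w_n\le H_n$ on $\{n\le\tau\}$. On that event let $\xi_n>0$ be the unique $\mathcal F_{n-1}$-measurable solution of

$$s\xi_n+E[V_n\wedge\xi_n\mid\mathcal F_{n-1}]=w_n.$$

It exists because the left side increases continuously and strictly from $0$ to $\infty$. Put $v_n=V_n\wedge\xi_n$ on this event and $v_n=0$ elsewhere. On $\{n\le\tau\}$ we then have $d_n=s\xi_n\ge sv_n$. Also $0<w_{n+1}\le H_{n+1}$ on $\{n<\tau\}$, so the induction continues.

Let $L_n=\log(H_n/w_n)$ for $n\le\tau$, and $L_n=0$ otherwise. Work on $\{n\le\tau\}$, and abbreviate

$$g=E[V_n\vee\xi_n\mid\mathcal F_{n-1}],\qquad\ell=E[V_n\wedge\xi_n\mid\mathcal F_{n-1}].$$

We have $L_{n+1}=\log((V_n\vee\xi_n)/\xi_n)$, also when $n=\tau$. Jensen's inequality gives $E[L_{n+1}\mid\mathcal F_{n-1}]\le\log(g/\xi_n)$. Furthermore,

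$$\frac{w_n}{H_n}=\frac{s\xi_n+\ell}{1+g+\ell-\xi_n}\le\frac{(1+s)\xi_n}{1+g},$$

since adding $\xi_n-\ell\ge0$ to the numerator and denominator cannot decrease a fraction that is at most one. Thus

$$E[L_{n+1}\mid\mathcal F_{n-1}]-L_n\le\log\frac{(1+s)g}{1+g}\le\frac{sg-1}{1+g}\le\frac{sg-1}{1+1/s}.$$

The last inequality holds for either sign of $sg-1$. Note that

$$sg-1=d_n-1+sE[V_n-v_n\mid\mathcal F_{n-1}].$$

Since $L_1=0$ and $L_n\ge0$, every $L_n$ is integrable, and summation yields $\langle1-d_n\rangle\le s\langle V_n-v_n\rangle$. By the definitions of $B$ and $x$, this implies

$$\frac{1-|W|}s\le\frac{B^*-B}{\varepsilon_0}+\frac{x^*-x}{\varepsilon_-}.$$

Substitute $B^*-B=(1-|W|)-(x^*-x)$ and use (5). The result is

$$\big[(x^*-x)-q(1-|W|)\big]\Big(\frac1{\varepsilon_0}-\frac1{\varepsilon_-}\Big)\le0.$$

This proves (6), because $\varepsilon_0<\varepsilon_-$. Q.E.D.

A sustainable weighting can be *trimmed*. Let $\sigma$ be the first $n$ with $k_n\ne0$ and $t_n\notin C_M$, and replace $v_n$ by $v_n1_{n<\sigma}$. The new $d_n$ is at least $d_n1_{n\le\sigma}$, so the weighting remains $q$-sustainable. The new $R_i$ are carried by $C_M$. As $M\to\infty$, the new $B$, $R_i$, and $W$ increase to the original ones.

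**Lemma 2.** *Suppose a weighting is $q$-sustainable and its $R_i$ are carried by some $C_M$. If $\kappa>0$, $\kappa|W|\le1$, and $\kappa x<\gamma q$, then*

$$J=(1-\kappa x)F_0+\kappa\sum_{i\ge1}\varepsilon_iR_iK_i$$

*belongs to $\mathcal S$.*

**Proof.** The variable $d_n$ is $\mathcal F_{n-1}$-measurable, and $t_n$ has conditional law $\mu_n$. Hence

$$s\sum_{i\ge1}R_i\le\langle d_n\delta_{t_n}\rangle=W.$$

Also $J\ge\kappa W$, because $1-\kappa x\ge\kappa B$. Define $\bar\varepsilon$ by

$$\frac1{\bar\varepsilon}=\frac{1-\kappa x}{\varepsilon_0}+\kappa\sum_{i\ge1}|R_i|.$$

By the definition of $\gamma$,

$$\frac1{\bar\varepsilon}\ge\frac1{\varepsilon_0}-\kappa x\Big(\frac1{\varepsilon_0}-\frac1{\varepsilon_+}\Big)>\frac1{\varepsilon_0}-q\Big(\frac1{\varepsilon_0}-\frac1{\varepsilon_-}\Big)=\frac1s.$$

We can therefore choose densities

$$u_i=\bar\varepsilon\kappa\,\frac{dR_i}{dJ}\qquad(i\ge1)$$

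that vanish outside $C_M$ and have sum at most $\bar\varepsilon/s<1$. With $u_0=1-\sum_{i\ge1}u_i$ they form a regular schedule, and

$$J(u_0)=1-\bar\varepsilon\kappa\sum_{i\ge1}|R_i|=\bar\varepsilon(1-\kappa x)/\varepsilon_0.\tag{7}$$

Substitution gives the first equation in (2), and taking total masses gives the second. Q.E.D.

## CHAPTER IV

### The Square Law and the Factor Two

**Theorem 2.** *Assume (A1)–(A3). For every cost, every schedule, and every session with $\Delta(I)>0$,*

$$\sup_{J\in\mathcal S}\Delta(J)\ge\gamma\,\Delta(I)^2.$$

**Proof.** Put $f=1-\varphi/F_0(\varphi)$. Then $f\le1$, $F_0(f)=0$, and $I(f)=\Delta(I)$. Choose $0<q<\Delta(I)$ and take the weighting of Lemma 1. By (4),

$$I-W=(B^*-B)F_0+\sum_{i\ge1}\varepsilon_i(R_i^*-R_i)K_i,$$

and all these terms are nonnegative measures. Thus $I(f)-W(f)\le x^*-x\le q(1-|W|)$, which gives

$$W(f)>q|W|.$$

Since $f$ is $I$-integrable, this strict inequality survives trimming with $M$ large. Apply Lemma 2 to the trimmed weighting with $\kappa=\gamma q/|W|$. Its hypotheses hold because $\gamma q<1$ and $B>0$. We obtain $J\in\mathcal S$ with

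$$\Delta(J)=\kappa W(f)>\gamma q^2.$$

Now let $q\uparrow\Delta(I)$. Q.E.D.

In Theorem 2 the simple contingent schedule is chosen to suit the cost. With one reinforcer, a single choice serves all costs.

**Theorem 3.** *Assume (A1)–(A3) and $r=1$. For every schedule and every session there is a regular simple contingent schedule $u$, with steady state $J\in\mathcal S$, such that*

$$J(A)\le2I(A)\quad\text{for every Borel set }A,\qquad J(u_1)\le\langle k_n\rangle.$$

**Proof.** If $B^*\ge1/2$, take $u_1=0$ and $J=F_0$. Suppose that $B^*<1/2$.

Since $1-|W|\le(x^*-x)+B^*$, inequality (6) implies

$$x\ge1-B^*-\frac{qB^*}{1-q}.$$

At $q=1-2B^*$ the right side equals $1/2$. We may therefore choose $q$ slightly larger, and then trim, so that $x>1/2-B^*$.

Put $\kappa=(1-2B^*)/x<2$. Then $\kappa x<q$ and $\kappa|W|\le2B^*+(1-2B^*)=1$. Lemma 2 gives

$$J=2B^*F_0+\kappa\varepsilon_1R_1K_1\le2I.$$

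It remains to compare the reinforcement. Put $\zeta=\varepsilon_0/\varepsilon_1$ and $\omega(b)=b/(\zeta+(1-\zeta)b)$, an increasing function. By (7), $J(u_0)=\omega(2B^*)$. It is thus enough to prove that $\langle1-k_n\rangle\le\omega(B^*)$.

Let $b_n\in(0,1]$ be the coefficient of $F_0$ produced by iterating (1). That is,

$$b_1=1,\qquad(1+\varepsilon_{k_n})b_{n+1}=b_n+\varepsilon_0(1-k_n).$$

The summation that gave (4) shows that $\langle b_n\rangle=B^*$. Since $b_{\tau+1}\le b_1$, we also have $\langle b_{n+1}\rangle\le B^*$.

Put $\beta=(1-\zeta)(B^*)^2/\zeta$ and $\Psi(b)=b+\beta\log b$. Write $y=b_{n+1}$. By concavity,

$$\begin{aligned}\frac{\Psi(b_n)-\Psi(y)}{\varepsilon_1}&\le\Big(1+\frac\beta y\Big)\big[k_ny-\zeta(1-k_n)(1-y)\big]\\&=y+\beta-(1-k_n)\Big[(1-\zeta)y+\frac{\zeta\beta}y+\zeta+(1-\zeta)\beta\Big]\\&\le y+\beta-(1-k_n)\frac{(\zeta+(1-\zeta)B^*)^2}\zeta.\end{aligned}$$

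The last step uses $(1-\zeta)y+\zeta\beta/y\ge2(1-\zeta)B^*$. The left side has nonnegative sum over $n\le\tau$, because $\Psi$ is increasing and $b_1=1$. Average over the session and use $B^*+\beta=B^*(\zeta+(1-\zeta)B^*)/\zeta$. This gives $\langle1-k_n\rangle\le\omega(B^*)$. Q.E.D.

## CHAPTER V

### The Bounds Cannot Be Improved

The first example below shows that history can give a real advantage. Its schedule reinforces heavily until a rare response appears, and then changes the contingency to preserve what that response starts. The second example shows that the factor two is needed even for a mixture of two fixed rules.³

**Theorem 4.** *The following hold for models with $r=1$ satisfying (A1)–(A3).*

*(i) For every integer $m\ge5$ there are a model, a set $A$, and a schedule with*

$$\liminf_NI_N(A)\ge2^{-19}m^{-1},$$

*although $J(A)\le m^{-2}$ for all $J\in\mathcal S$. In the same model, $I_N(A)\le m^{-2}$ for all $N$ under every simple contingent schedule. Hence the exponent in Theorem 2 cannot be lowered, whatever positive constant multiplies the bound.*

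*(ii) For every $C<2$ there are a model, a schedule, and a session such that no $J\in\mathcal S$ satisfies $J\le CI$.*

In both examples the responses fall into finitely many disjoint intervals, called classes. We write $U_j$ for the uniform distribution on class $j$, and $\mu(j)$ for the mass of that class.

**Proof of (i).** Take classes $0,\dots,m$, and let $A$ be class $m$. Put $\theta_1=1/(128m^2)$ and $\theta_0=\theta_1/m$. For the moment take $F_0=U_0$; we will restore (A2) at the end. For $t$ in class $j$ let

$$K_1(t,\cdot)=\alpha_jU_{j+1}+(1-\alpha_j)U_0,$$

where

$$\alpha_0=m^{-4},\qquad\alpha_1=\alpha_{m-2}=\alpha_{m-1}=\tfrac12,\qquad\alpha_j=m^{-1}\ \ (2\le j\le m-3),\qquad\alpha_m=0.$$

Note that $\prod_{j<m}m\alpha_j=1/8$.

*Simple contingent schedules.* Let $\bar u=U_0(u_1)$ and $z=(m-1)\bar u/2$. Always $\mu_n\ge U_0/2$, so $E[\theta_{k_n}\mid\mathcal F_{n-1}]\ge\theta_0(1+z)$. Summing the recursion for $E\mu_n(j+1)$ gives

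$$I_N(j+1)\le\frac{m\alpha_j}{1+z}\,I_N(j),$$

with an additional factor $\bar u$ when $j=0$. Therefore

$$I_N(m)\le\frac{\bar u}{8(1+z)^m}\le\frac1{4m(m-1)}.$$

The same calculation applies to (2), since $m\le\varepsilon_1/\varepsilon_0\le m/(1-\theta_1)$. As $(1-\theta_1)^{-m}\le2$, it gives $J(m)\le1/(2m(m-1))$.

*A better schedule.* Put $T=1024m^4$. In the first phase, reinforce every response up to and including the first one in class 1. After $1/\theta_1$ trials of this phase, $\mu_n(1)\ge\alpha_0/2$. So the phase ends within $T$ trials with probability at least $1/2$.

In the second phase, reinforce exactly the classes $2,\dots,m-1$. Number the trials afresh from its beginning. Then $\mu_1(2)=\theta_1/2$, and the higher classes are empty. Define

$$h(0)=h(1)=0,\quad h(j)=1\ \ (2\le j\le m-2),\quad h(m-1)=2/m,\quad h(m)=4/m^2.$$

We have $\theta_1\alpha_jh(j+1)=\theta_0h(j)$ on the reinforced classes. Every trial multiplies the existing masses by at most $1-\theta_0$. Induction on $j$ therefore gives $h(j)\sum_nE\mu_n(j)\le m/2$. With $Y_n=\mu_n(h)$, it follows that

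$$\sum_nEY_n\le m^2/2,\qquad\sum_nEk_n\le m^2.\tag{8}$$

Put $Z_n=Y_n+\theta_0(k_nh(t_n)-Y_n)$. Then $(1-\theta_1k_n)Z_n\le Y_{n+1}\le Z_n$, and

$$E[Z_n-Y_n\mid\mathcal F_{n-1}]=-\theta_0h(m)\mu_n(m),\qquad E[(Z_n-Y_n)^2\mid\mathcal F_{n-1}]\le2\theta_0^2Y_n.$$

In particular $EY_n$ is nonincreasing, so $EY_{T+1}\le m^2/(2T)=\theta_1/16$.

Let $\Phi(y)=8\theta_1(1-e^{-y/(8\theta_1)})$. By concavity, $\Phi(Y_{n+1})\ge\Phi(Z_n)-8\theta_1^2k_n$. Taylor's formula then gives

$$E\Phi(Y_{n+1})\ge E\Phi(Y_n)-\theta_0h(m)E\mu_n(m)-\frac{\theta_0^2}{8\theta_1}EY_n-8\theta_1^2Ek_n.$$

Sum over $n\le T$, using (8), $\Phi(y)\le y$, and $\Phi(\theta_1/2)\ge31\theta_1/64$. We obtain

$$\theta_0h(m)\sum_{n\le T}E\mu_n(m)\ge\frac{31\theta_1}{64}-\frac{3\theta_1}{16}\ge\frac{\theta_1}4.$$

The second phase thus yields at least $m^3/16$ responses in $A$, on average, within $T$ trials. The whole procedure has $I_{2T}(A)\ge2^{-16}/m$.

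*Completion.* To satisfy (A2), replace $F_0$ by $(1-\eta)U_0+\eta\bar U$, where $\bar U$ is the average of the $U_j$. This adds $O(\eta)$ to the upper bounds, uniformly in $u$ and $N$. It changes the law of the first $2T$ trials by at most $2T\eta$ in total variation. For small $\eta$ we retain the upper bound $m^{-2}$ and the lower bound $2^{-17}/m$.

Finally, alternate blocks of $2T$ trials of this procedure with blocks of $2T$ unreinforced trials. At the start of each repetition, the organism is within $(1-\theta_0)^{2T}\le e^{-16m}$ of $F_0$ in total variation. Couple it with an untrained organism. While their responses agree, the distance contracts by at least the factor $1-\theta_0$ per trial. The coupling therefore fails with probability at most $e^{-16m}/\theta_0$. The long-run proportion in $A$ is at least $\frac12(2^{-17}/m-128m^3e^{-16m})\ge2^{-19}/m$. Q.E.D.

**Proof of (ii).** Take four classes, and let $F_0$ be the average of $U_1,\dots,U_4$. Let $K_1$ equal $(U_1+U_2)/2$ on class 1, $U_3$ on class 3, and $U_4$ elsewhere. The experimenter tosses a fair coin, and then reinforces either class 1 only or class 3 only.

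Put $z=\theta_0/\theta_1$ and $\zeta=\varepsilon_0/\varepsilon_1$. We let $\theta_1$ and $z$ tend to zero, so that $\zeta\sim z$. Let $b_n$ be as in Theorem 3, and let $p_n$ be the conditional probability of reinforcement. Then

$$E[b_{n+1}-b_n\mid\mathcal F_{n-1}]=\theta_0(1-p_n)(1-b_n)-\theta_1p_nb_n.$$

Under the second rule, $p_n=1-3b_n/4$. The drift is at most $b_n(3\theta_0-\theta_1)/4$, so $Eb_n\to0$.

Under the first rule, $p_n=1/2-b_n/4\ge1/4$. Since $b_{n+1}\le(1-\theta_1k_n)b_n+\theta_0$, Minkowski's inequality gives $\limsup\|b_n\|_2\le8z$. The drift is at most $\theta_0/2-\theta_1b_n/2+\theta_1b_n^2/4$, so $\limsup Eb_n\le z+32z^2$.

For a sufficiently long session we therefore have

$$I(4)\le(1+o(1))\zeta/8,\qquad I(3)\le1/2+o(1).$$

Suppose that $J\le CI$ solves (2). Write it as $J=bF_0+c^{-1}(u_1J)K_1$, where

$$c=\bar\varepsilon/\varepsilon_1\ge J(u_1),\qquad b=\zeta J(u_0)/c\ge\zeta(1-c)/c.$$

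Class 4 gives $b\le4J(4)\le(C/2+o(1))\zeta$. Since $J(1)=J(2)$, the bounds on classes 3 and 4 give $J(1)\ge(2-C)/4-o(1)$. But $J(1)\le b/4+J(1)/(2c)$, which forces $c\le1/2+o(1)$. Hence $b\ge(1-o(1))\zeta$, contradicting $C<2$. Q.E.D.

## CHAPTER VI

### Applications

**(i) The limits of training.** Fix a cost and put $S=\sup_{J\in\mathcal S}\Delta(J)$. Let $D$ be the supremum of $\Delta(I)$ over all schedules, sessions, and slowing factors. Theorems 1 and 2 give

$$S\le D\le\sqrt{S/\gamma}.$$

The quantity $D$ is the value of a control problem whose state is a probability distribution. The quantity $S$ is much simpler: for fixed $\bar\varepsilon$, equation (2) is linear in the measures $u_iJ$. Thus Norman's equation without its error term, which was proposed as an approximation for one family of schedules, bounds the performance of every schedule at every speed.

**(ii) Rate of responding.** Let $r=1$, and suppose that $\varphi(t)=t$ is a cost. This holds in Norman's model when $F_0$, $F_1$, and his scale kernel $L$ have finite means. The pooled response rate of a session is $1/I(\varphi)$, and Theorem 3 gives $J(\varphi)\le2I(\varphi)$.

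So, whatever schedule was used, some simple contingent schedule maintains at least half its response rate, with no more reinforcement per response, in the slow-learning limit. Theorem 4(ii) concerns all costs together. It does not show that 2 is the best factor for response rate alone.

**(iii) Timing.** Let $A$ be a class of correct IRTs with $F_0(A)<1$, and take $\varphi=1-1_A$. Then $\Delta(\mu)=(\mu(A)-F_0(A))/(1-F_0(A))$. Theorem 2 and the convexity of the square give

$$\sup_{J\in\mathcal S}J(A)\ge\gamma\,I(A)^2.$$

Suppose, for example, that there is one reinforcer and that no member of $\mathcal S$ has more than 1 percent correct responses. Then no shaping procedure yields more than 10 percent in the pooled distribution of any session.

**(iv) Single subjects.** Let $\varphi$ be bounded and $f=1-\varphi/F_0(\varphi)$. Under every schedule, with probability one,

$$\liminf_N\frac1N\sum_{n\le N}f(t_n)\le\sqrt{S/\gamma}.$$

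Suppose otherwise. Then there are $d>\sqrt{S/\gamma}$ and $n_0$ such that, with positive probability, $X_n=\sum_{j\le n}(f(t_j)-d)$ tends to infinity and is nonnegative for all $n\ge n_0$. End the session at trial $N$, or at the first $n\ge n_0$ with $X_n<0$ if that comes sooner. The stopped values are bounded below, so Fatou's lemma gives $EX_\tau>0$ for large $N$. This says that $\Delta(I)>d$, contrary to Theorem 2.

## NOTES

¹ The order of the real line plays no essential part. For bounded costs the results hold on any standard Borel response space. They therefore cover models of the types of Bush and Mosteller (1955) and Suppes (1959) whenever (A1)–(A3) hold. We allow Borel reinforcement functions, whereas Norman required piecewise continuity and bounded variation.

² Processes that reinforce their own past in order to find a positive eigenmeasure go back to Aldous, Flannery, and Palacios (1988). For the question of which eigenmeasure is selected, see Benaïm, Berah, and Germain (2026). Regularity avoids that question here. The slowing required in Theorem 1 depends on the schedule. I do not claim that simple contingent schedules attain the bounds of Chapter IV at the organism's original speed.

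³ The learning rates in these examples vary with $m$ or $C$, and the kernels do not have Norman's unimodal form. Stronger bounds may hold for such special kernels.
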